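\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cd}{\stackrel{d}{\longrightarrow}}
\newcommand{\cp}{\stackrel{\mathbb{P}}{\longrightarrow}}

\begin{document}

\title{Scale-free GMM for fractional stochastic volatility:\\ Identification and root-$T$ inference for every Hurst index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study GMM estimation of log-normal stochastic volatility models from $T$ days of returns sampled at a fixed intraday frequency. In the fractional Ornstein--Uhlenbeck model, the central limit theorem of Bolko, Christensen, Pakkanen and Veliyev requires a Hurst index $H\le 1/2$, assumes identification, and does not cover realized variance under leverage. We remove these three restrictions by matching ratios of second moments. The estimator of the Hurst index, mean reversion and volatility-of-volatility is $\sqrt{T}$-consistent and asymptotically normal for every $H\in(0,1)$, with standard errors and a specification test that are valid over the whole range. We prove that any six positive lags identify the model globally. We also derive exact moments of realized variance under leverage. They extend the theory to an unknown leverage correlation once the number of intraday returns exceeds a threshold that does not depend on $T$. Finally, we find the limit distribution of the original estimator under long memory. It can lose the $\sqrt{T}$ rate at $H=3/4$ and normality beyond that point.
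\end{abstract}

\section{Introduction}

Log-normal stochastic volatility (SV) models driven by a fractional Brownian motion admit two competing readings. With a Hurst index $H>1/2$ they describe long memory \citep{CR}, and with $H<1/2$ they describe rough volatility \citep{GJR}. A confidence interval for $H$ is the natural way to decide between the two, so it should be valid whichever reading is correct.

Because volatility is latent, inference has to go through a proxy such as realized variance. Building on \citet{BZ}, \citet{BCPV}, henceforth BCPV, fit the fractional SV model by matching the mean and several second moments of the proxy. The number of days $T$ grows, while the number $n$ of returns per day is fixed. Their main result, a central limit theorem (CLT) for this generalized method of moments (GMM) estimator, has three limitations.\footnote{The result is Theorem 3.7 of BCPV. All numbers refer to the arXiv version dated September 2022.} Firstly, its memory condition excludes every $H>1/2$, and the limit distribution in that range is left open. Secondly, identification and the rank condition are assumed. Even from the infinite sequence of moments, the argument in their Appendix B recovers mean reversion and volatility-of-volatility only as a ratio. Thirdly, the measurement error must be uncorrelated with future volatility, which fails for realized variance under leverage.

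Other work addresses related questions in different settings. \citet{FTW} and \citet{CHLRS} let the sampling frequency diverge. \citet{BCC} treat log-variance as observed, and their composite likelihood estimator loses the $\sqrt{T}$ rate at $H=3/4$. They assume identification and point out that it depends on how often two autocovariance functions can cross. \citet{HR} prove identification for an observed fractional Ornstein--Uhlenbeck (fOU) process when one of its three parameters is known and the sampling step is small. \citet{ZX} establish local asymptotic normality for $H\ne1/2$ in a discrete-time model without leverage.

The closest precedents for our approach are \citet{Hos}, who shows that the slowly converging part of the sample autocovariances of a linear process is common to all lags, and \citet{CD}, who construct $\sqrt{T}$-consistent moment conditions for discrete-time SV models with long memory. In such models a logarithm turns the data into a linear process plus noise. This device is unavailable for realized variance, which involves integrals of an exponential.

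In this paper, we show that \emph{ratios} of second moments of realized variance are free of long memory. The distant past acts on a block of consecutive days almost as a common scale factor, and this factor cancels in a ratio. Our main result, Theorem \ref{thm:main}, is a feasible $\sqrt{T}$ CLT for the corresponding GMM estimator. In the fractional SV model it holds for all $H\in(0,1)$, and we verify its identification, rank and non-degeneracy conditions. Without leverage it holds for every $n$. With unknown leverage it holds for all but finitely many $n$, through exact moment formulae that need only numerical integration. We also derive the limit distribution of the BCPV estimator for $H>1/2$ when its weight matrix has a positive definite limit.

Section \ref{sec:setting} introduces the model, computes its moments and states the identification theorem. Section \ref{sec:gmm} develops the estimator and its limit theory, and Section \ref{sec:conclusion} concludes. The proofs are in Appendix \ref{app:proofs}, except for those on identification, which are in Appendix \ref{app:id}.

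\section{The setting}\label{sec:setting}

Let $B$ and $B^{\perp}$ be independent two-sided standard Brownian motions, and let $\F_t$ be generated by their increments up to time $t$. For a leverage correlation $\rho\in(-1,1)$, put $W=\rho B+\sqrt{1-\rho^2}\,B^{\perp}$. The log-price $X$ follows
\begin{equation}\label{eq:model}
\dd X_t=\sigma_t\,\dd W_t,\qquad \sigma_t^2=\xi\exp\Big(Y_t-\frac12\kappa(0)\Big),\qquad Y_t=\int_{-\infty}^tK(t-u)\,\dd B_u .
\end{equation}
Here $\xi>0$, and the kernel $K\in L^2(0,\infty)$ is set to zero on $(-\infty,0]$. It depends on a parameter $\phi$ in a compact set $\Phi$, with true value $\phi_0$. We assume that $Y$ has continuous paths and write $\kappa(u)=\E[Y_0Y_u]$.

On day $t$ we observe the returns $r_{t,i}=X_{t-1+i/n}-X_{t-1+(i-1)/n}$, $i=1,\ldots,n$. The realized and integrated variance are
\[
RV_t=\sum_{i=1}^nr_{t,i}^2,\qquad IV_t=\int_{t-1}^t\sigma_s^2\,\dd s .
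\]
To measure leverage, we fix an integer $1\le m\le n$ and define
\[
Z_t=\bigg(\sum_{i=1}^m r_{t,i}^2\bigg)\bigg(2\sum_{n-m<i<j\le n}r_{t-1,i}\,r_{t-1,j}\bigg).
\]
For $m=n$ this is $RV_t(R_{t-1}^2-RV_{t-1})$, where $R_t$ is the daily return. It is related to the Zumbach effect, which \citet{EGRR} compute in the rough Heston model.

\subsection{Moment structure of realized variance}

Write $u\simeq v$ if $\lfloor nu\rfloor=\lfloor nv\rfloor$, that is, if $u$ and $v$ lie in the same sampling interval. Let $w_0(s,u)=(2+4\cdot\one_{\{s\simeq u\}})\one_{\{u<s\}}$, let $w_\ell\equiv1$ for $\ell\ge1$, and put
\[
q(x,y)=K(x)\big[2K(x+y)+K(y)\big]\exp\Big(\frac{\kappa(x)+\kappa(x+y)}{2}+\frac{\kappa(y)-\kappa(0)}{4}\Big).
\]
For $\ell=0,1,2,\ldots$ we define
\begin{align*}
g_\ell(\phi)&=\int_\ell^{\ell+1}\!\int_0^1w_\ell(s,u)\,e^{\kappa(s-u)}\,\dd u\,\dd s,\\
h_\ell(\phi)&=\int_\ell^{\ell+1}\!\int_0^1\!\int_0^uw_\ell(s,u)\one_{\{u\simeq v\}}\,q(s-u,u-v)\,\dd v\,\dd u\,\dd s,\\
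h_*(\phi)&=\int_1^{1+m/n}\!\int_{1-m/n}^1\int_{1-m/n}^u\one_{\{u\not\simeq v\}}\,q(s-u,u-v)\,\dd v\,\dd u\,\dd s .
\end{align*}

\begin{theorem}\label{thm:moments}
In model \eqref{eq:model}, for every $n\ge1$ and $\ell\ge0$,
\[
\E[RV_t]=\xi,\qquad \E[RV_tRV_{t-\ell}]=\xi^2\big(g_\ell+\rho^2h_\ell\big),\qquad \E[Z_t]=\xi^2\rho^2h_* .
\]
\end{theorem}

For $\rho=0$ the first two formulae are those of BCPV, including their exact correction at lag zero. Leverage adds a term at every lag, as \citet{Med} found in a class of Markovian models. For $\ell\ge1$, the quantity $\xi^2g_\ell=\E[IV_tIV_{t-\ell}]$ does not depend on $n$.

\subsection{The fractional SV model}

In the fractional SV (fSV) model, $Y$ is the stationary solution of $\dd Y_t=-\lambda Y_t\,\dd t+\nu\,\dd B_t^H$, where $B^H$ is a standard fractional Brownian motion and $\phi=(\lambda,\nu,H)\in(0,\infty)^2\times(0,1)$. With $c_H=\sqrt{\Gamma(2H+1)\sin(\pi H)}/\Gamma(H+1/2)$, its kernel and autocovariance function are \citep[see][]{GS}
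\begin{align}
K(u)&=\nu c_H\Big(u^{H-1/2}-\lambda\int_0^ue^{-\lambda(u-v)}v^{H-1/2}\,\dd v\Big),\label{eq:K}\\
\kappa(u)&=\frac{\nu^2}{2}\Big(\frac\lambda2\int_{\mathbb{R}}e^{-\lambda|u-z|}|z|^{2H}\,\dd z-|u|^{2H}\Big).\label{eq:kappa}
\end{align}
For $H\neq1/2$, Theorem 2.3 of \citet{CKM} gives
\begin{equation}\label{eq:tail}
\kappa(u)\sim\nu^2\lambda^{-2}H(2H-1)u^{2H-2},\qquad u\to\infty .
\end{equation}

\begin{theorem}\label{thm:id}
In the fSV model, let $\ell_1,\ldots,\ell_6$ be any six distinct positive integers. The map
\[
(\xi,\lambda,\nu,H)\mapsto\big(\xi^2g_{\ell_1}(\phi),\ldots,\xi^2g_{\ell_6}(\phi)\big)
\]
is injective on $(0,\infty)^3\times(0,1)$, and its Jacobian has rank four at every point.
\end{theorem}

BCPV implement their estimator with the lags $0,1,2,3,5,20,50$, six of which are positive. Theorem \ref{thm:id} therefore verifies their identification and rank conditions (Assumptions 4 and 8(ii)) for any positive definite limiting weight matrix. It also shows that the mean is not needed for identification, which allows us to work with ratios.

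\section{GMM estimation}\label{sec:gmm}

\subsection{Assumptions and examples}

Fix distinct non-negative lags $\ell_1,\ldots,\ell_k$ with $\ell_1>0$, and set $Q_t=RV_tRV_{t-\ell_1}$. We consider two specifications.
\begin{itemize}
\item[(I)] \emph{No leverage.} It is known that $\rho=0$. The parameter is $\beta=\phi\in\mathcal{B}=\Phi$, and
\[
U_t=(RV_tRV_{t-\ell_2},\ldots,RV_tRV_{t-\ell_k})\tr,\qquad G(\beta)=\frac{(g_{\ell_2},\ldots,g_{\ell_k})\tr}{g_{\ell_1}} .
\]
\item[(II)] \emph{Unknown leverage.} We take $m\ge2$ and append $Z_t$ to $U_t$. The parameter is $\beta=(\phi,\varrho)\in\mathcal{B}=\Phi\times[-1,2]$, where the true value of $\varrho$ is $\rho^2$, and
\[
G(\beta)=\frac{(g_{\ell_2}+\varrho h_{\ell_2},\ldots,g_{\ell_k}+\varrho h_{\ell_k},\varrho h_*)\tr}{g_{\ell_1}+\varrho h_{\ell_1}} .
\]
\end{itemize}
The range of $\varrho$ is enlarged so that $\rho=0$ is an interior point. By Theorem \ref{thm:moments}, the true value $\beta_0$ satisfies, in both cases,
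\begin{equation}\label{eq:mc}
\E\big[U_t-G(\beta_0)Q_t\big]=0 .
\end{equation}

\begin{assumption}\label{as:kernel}
The true kernel satisfies $\sup_{0\le x\le1}|K(u+x)-K(u)|=O(u^{-\gamma})$ as $u\to\infty$, for some $\gamma>1$.
\end{assumption}

BCPV impose this rate on $K$ itself, which is stronger and excludes long memory.

\begin{assumption}\label{as:id}
$G$ is well defined and continuous on $\mathcal{B}$, and $G(\beta)=G(\beta_0)$ only if $\beta=\beta_0$. The point $\beta_0$ is interior, $G$ is continuously differentiable near it, and $J=\nabla G(\beta_0)$ has full column rank.
\end{assumption}

Both assumptions hold in our leading example, whatever the value of $H$.

\begin{proposition}\label{prop:verify}
In the fSV model, let $\Phi\subset(0,\infty)^2\times(0,1)$ be a compact rectangle with $\phi_0$ in its interior, and let at least six of the lags be positive. Then Assumption \ref{as:kernel} holds with $\gamma=5/2-H$. Moreover:
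\begin{itemize}
\item[(i)] In specification (I), Assumption \ref{as:id} holds for every $n\ge1$.
\item[(ii)] In specification (II), let $m=\lfloor\tau n\rfloor$, where $\tau\in(0,1]$ satisfies $\lambda\tau\le1/4$ on $\Phi$. Then Assumption \ref{as:id} holds for every $\rho\in(-1,1)$ and every $n\ge n_0$, where $n_0$ depends only on $\Phi$, $\tau$ and the lags.
\end{itemize}
\end{proposition}

If $\lambda\le1/4$ on $\Phi$, a range that contains all the estimates reported by BCPV, we may take $\tau=1$. Daily returns and realized variances are then the only inputs.

\subsection{Consistency}

We index the sample so that $(U_t,Q_t)$ is available for $t=1,\ldots,T$, and we denote averages over these dates by a bar. For a symmetric weight matrix $\W_T$, we define
\begin{equation}\label{eq:est}
\widehat G_T=\frac{\bar U}{\bar Q},\qquad
\widehat\beta_T\in\argmin_{\beta\in\mathcal{B}}\big(\widehat G_T-G(\beta)\big)\tr\W_T\big(\widehat G_T-G(\beta)\big),\qquad
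\widehat\xi_T=\overline{RV}.
\end{equation}
Throughout this section, $T\to\infty$ with $n$ fixed.

\begin{theorem}\label{thm:cons}
Suppose Assumption \ref{as:id} holds and $\W_T\to\W$ almost surely, where $\W$ is non-random and positive definite. Then $(\widehat\xi_T,\widehat\beta_T)\to(\xi,\beta_0)$ almost surely.
\end{theorem}

\subsection{Asymptotic normality}

Let $f_t=(U_t-G(\beta_0)Q_t)/\E[Q_0]$ and $\widehat f_t=(U_t-\widehat G_TQ_t)/\bar Q$. For an integer bandwidth $L$, the \citet{NW} estimator is
\[
\widehat\Sigma_T=\frac1T\sum_{s,t=1}^T\Big(1-\frac{|s-t|}{L}\Big)_+\widehat f_s\widehat f_t\tr .
\]
It requires no preliminary estimate of $\beta_0$.

\begin{proposition}\label{prop:clt}
Suppose Assumption \ref{as:kernel} holds. Then $\Sigma=\lim_{T\to\infty}T^{-1}\var\big(\sum_{t=1}^Tf_t\big)$ exists and is positive definite, and
\[
\sqrt T\big(\widehat G_T-G(\beta_0)\big)\cd N(0,\Sigma).
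\]
If $L\to\infty$ and $L/T\to0$, then $\widehat\Sigma_T\cp\Sigma$.
\end{proposition}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:kernel} and \ref{as:id} hold in specification (I) or (II).
\begin{itemize}
\item[(i)] If $\W_T\cp\W$, where $\W$ is non-random and positive definite, then
\[
\sqrt T\big(\widehat\beta_T-\beta_0\big)\cd N\Big(0,(J\tr\W J)^{-1}J\tr\W\Sigma\W J(J\tr\W J)^{-1}\Big).
\]
\item[(ii)] Let $\W_T=\widehat\Sigma_T^{-1}$, with $L\to\infty$ and $L/T\to0$. The asymptotic covariance matrix is then $(J\tr\Sigma^{-1}J)^{-1}$, and it is consistently estimated by substituting $\nabla G(\widehat\beta_T)$ for $J$ and $\widehat\Sigma_T$ for $\Sigma$. Moreover,
\[
T\big(\widehat G_T-G(\widehat\beta_T)\big)\tr\widehat\Sigma_T^{-1}\big(\widehat G_T-G(\widehat\beta_T)\big)\cd\chi^2(\dim G-\dim\beta).
\]
\end{itemize}
In particular, in the setting of Proposition \ref{prop:verify}, these conclusions hold in the fSV model for every $H\in(0,1)$, and the test has $k-4$ degrees of freedom.
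\end{theorem}

The same Wald interval for $H$ is thus valid under roughness, at $H=1/2$, and under long memory. Only the estimator of the level of variance is slowed down by long memory.

\begin{proposition}\label{prop:level}
Consider the fSV model under the conditions of Theorem \ref{thm:main}(i). If $H\le1/2$, then $\sqrt T(\widehat\xi_T-\xi,\widehat\beta_T-\beta_0)$ has a centered normal limit. If $H>1/2$, then
\[
T^{1-H}\big(\widehat\xi_T-\xi\big)\cd N\big(0,\xi^2\nu^2/\lambda^2\big).
\]
\end{proposition}

The theory also covers the abstract proxies considered by BCPV. The conditions below correspond to their Assumptions 2 and 7, without the restriction on the memory of the squared error.

\begin{proposition}\label{prop:proxy}
Let $\widehat{IV}_t=IV_t+\varepsilon_t$, where $(IV_t,\varepsilon_t)$ is stationary and ergodic, $\E[\varepsilon_t^4]<\infty$, and $\E[\varepsilon_t\mid (Y_u)_{u\in\mathbb{R}},(\varepsilon_s)_{s<t}]=0$. Suppose that, for each integer $t$, the increments of $B$ after $t$ are independent of the $\sigma$-algebra generated by its earlier increments and $(\varepsilon_s)_{s\le t}$. Consider specification (I) with positive lags and with $\widehat{IV}_t$ in place of $RV_t$. Then Theorem \ref{thm:cons}, Proposition \ref{prop:clt} and Theorem \ref{thm:main} remain true, except that $\Sigma$ may be singular and must be assumed invertible in Theorem \ref{thm:main}(ii).
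\end{proposition}

\subsection{The BCPV estimator under long memory}

We now ask what happens if the mean is kept among the moment conditions. Let $\rho=0$ and $\theta=(\xi,\phi)$, and write
\[
V_t=(RV_tRV_{t-\ell_j})_{j=1}^k,\qquad g=(g_{\ell_j})_{j=1}^k,\qquad M_T=\begin{pmatrix}\overline{RV}\\ \bar V\end{pmatrix},\qquad G_c(\theta)=\begin{pmatrix}\xi\\ \xi^2g(\phi)\end{pmatrix}.
\]
The BCPV estimator $\widetilde\theta_T=(\widetilde\xi_T,\widetilde\phi_T)$ minimizes $(M_T-G_c(\theta))\tr\W_T(M_T-G_c(\theta))$ over a compact set $\Theta\subset(0,\infty)^3\times(0,1)$.

\begin{theorem}\label{thm:bcpv}
Consider the fSV model with $\rho=0$ and $H>1/2$. Suppose that the true value $\theta_0$ is interior to $\Theta$, at least six lags are positive, and $\W_T\cp\W$, where $\W$ is non-random and positive definite. Let $J_c=\nabla G_c(\theta_0)$, and let $\Lambda$ consist of the last three coordinates of
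\[
\frac{\xi^2\nu^2}{\lambda^2}\,(J_c\tr\W J_c)^{-1}J_c\tr\W\begin{pmatrix}0\\ g\end{pmatrix},
\]
evaluated at $\theta_0$. Then $T^{1-H}(\widetilde\xi_T-\xi)\cd N(0,\xi^2\nu^2/\lambda^2)$, and:
\begin{itemize}
\item[(i)] If $H<3/4$, then $\sqrt T(\widetilde\phi_T-\phi_0)$ has a centered normal limit.
\item[(ii)] If $H=3/4$, then $\sqrt{T/\log T}\,(\widetilde\phi_T-\phi_0)\cd N\big(0,\frac{9}{16}\Lambda\Lambda\tr\big)$.
\item[(iii)] If $H>3/4$, then
\[
T^{2-2H}\big(\widetilde\phi_T-\phi_0\big)\cd\big(a_H\mathcal{Z}_2-\mathcal{Z}_1^2\big)\Lambda,\qquad a_H=\Big(\frac{2H^2(2H-1)}{4H-3}\Big)^{1/2}.
\]
Here $\mathcal{Z}_1$ and $\mathcal{Z}_2$ are the values at time one of a standard fractional Brownian motion of index $H$ and a standard Rosenblatt process of index $2H-1$, built from the same Gaussian random measure. The variable $a_H\mathcal{Z}_2-\mathcal{Z}_1^2$ is non-Gaussian and has mean $-1$.
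\end{itemize}
If $\W$ is diagonal, then $\Lambda\ne0$.
\end{theorem}

For example, with the identity weights of the first step in BCPV, no $\sqrt T$ CLT holds for $H\ge3/4$. The theorem does not cover their iterated weights, which need not have a positive definite limit under long memory.

\section{Conclusion}\label{sec:conclusion}

Matching ratios of second moments of realized variance gives standard $\sqrt T$ inference on $(\lambda,\nu,H)$ for every $H\in(0,1)$ at a fixed sampling frequency. Six positive lags identify the model, and one further statistic accounts exactly for leverage.

Some limitations remain. The threshold $n_0$ in the leverage case is not explicit, and the exact leverage formulae assume a driftless price without jumps or microstructure noise. The limit theory is pointwise in the parameters, and we make no claim of efficiency relative to maximum likelihood. We have not studied finite-sample accuracy, which deserves particular attention when $\lambda$ is close to zero.

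\appendix

\section{Proofs}\label{app:proofs}

We write $\|\cdot\|_p$ for the $L^p$ norm. Volatility and returns have finite moments of all orders. Every daily statistic built from them is a fixed functional of the shifted Brownian increments, and is therefore stationary and ergodic.

\subsection{Auxiliary results}

\begin{lemma}\label{lem:kernel}
In the fSV model, $K(u)=O(u^{H-3/2})$ and $K'(u)=O(u^{H-5/2})$ as $u\to\infty$. Moreover, $K>0$ on $(0,1/(2\lambda)]$, and $K>0$ on $(0,\infty)$ if $H\ge1/2$. For $\phi$ in a compact set and $u>0$ in a bounded set, $|K(u)|+|\nabla_\phi K(u)|\le Cu^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\alpha=H-1/2$ and $I_a(u)=\int_1^ue^{-\lambda(u-v)}v^a\,\dd v$ for $u\ge1$. Splitting the integral at $u/2$ shows that $I_a(u)=O(u^a)$. Integration by parts gives
\[
I_a'(u)=u^a-\lambda I_a(u)=e^{-\lambda(u-1)}+aI_{a-1}(u).
\]
Hence, by \eqref{eq:K}, there are constants $C_1,C_2$ such that for $u\ge1$,
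\[
K(u)=C_1e^{-\lambda u}+\nu c_H\alpha I_{\alpha-1}(u),\qquad K'(u)=C_2e^{-\lambda u}+\nu c_H\alpha(\alpha-1)I_{\alpha-2}(u).
\]
This proves the two rates. Next,
\[
K(u)=\nu c_Hu^\alpha\Big(1-\lambda u\int_0^1e^{-\lambda u(1-z)}z^\alpha\,\dd z\Big).
\]
The bracket is at least $1-\lambda u/(\alpha+1)$, which is positive for $\lambda u\le1/2$. The same expression gives $|K|+|\nabla_\phi K|\le Cu^\alpha(1+|\log u|)$, and $\alpha$ is bounded away from $-1/2$ on compact sets. Finally, $K(u)=\nu e^{-\lambda u}$ for $H=1/2$, and $K(u)=\nu c_H\alpha\int_0^ue^{-\lambda(u-v)}v^{\alpha-1}\,\dd v>0$ for $H>1/2$.
\end{proof}

The next lemma is the reason that ratios are free of long memory. Fix an integer $N\ge1$. We call $A_t$ \emph{homogeneous of degree $d$} if it is a fixed polynomial in $\sigma_t$, $r_{t-j,i}$ and $IV_{t-j}$ ($0\le j<N$, $1\le i\le n$) in which every monomial has degree $d$. Here $\sigma_t$ and the returns count once, and the integrated variances count twice.

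\begin{lemma}\label{lem:scale}
Suppose Assumption \ref{as:kernel} holds. If $A_t$ is homogeneous and $\E[A_t]=0$, then
\[
\big\|\E[A_t\mid\F_0]\big\|_2=O(t^{1/2-\gamma}),\qquad t\to\infty .
\]
\end{lemma}

\begin{proof}
Put $\epsilon_t=t^{1/2-\gamma}$. For $u>0$, let $Y_u^0=\int_{-\infty}^0K(u-v)\,\dd B_v$ and $\sigma_u'=\sigma_ue^{-Y_u^0/2}$. By Assumption \ref{as:kernel}, uniformly in $u\in[t-N,t]$,
\[
\var(Y_t^0-Y_u^0)=\int_0^\infty\big(K(t+v)-K(u+v)\big)^2\,\dd v=O(\epsilon_t^2).
\]
Let $S=e^{Y_t^0/2}$. It is $\F_0$-measurable, and its moments are bounded in $t$. For $j=1,2$,
\[
\sigma_u^j-(S\sigma_u')^j=\sigma_u^j\big(1-e^{j(Y_t^0-Y_u^0)/2}\big).
\]
Since $Y_t^0-Y_u^0$ is centered Gaussian, the bound $|e^x-1|\le|x|e^{|x|}$ and H\"older's inequality show that this difference is $O(\epsilon_t)$ in every $L^p$, uniformly in $u\in[t-N,t]$.

For $t>N$, define $r'$, $IV'$ and $A_t'$ by replacing $\sigma$ with $\sigma'$. These variables depend only on Brownian increments after time zero, so they are independent of $\F_0$. The factor $S$ can be moved inside the stochastic integrals. By the Burkholder--Davis--Gundy and Minkowski inequalities, $r_{t-j,i}-Sr'_{t-j,i}$ and $IV_{t-j}-S^2IV'_{t-j}$ are then $O(\epsilon_t)$ in every $L^p$. Homogeneity and H\"older's inequality yield
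\begin{equation}\label{eq:coupling}
\|A_t-S^dA_t'\|_2=O(\epsilon_t).
\end{equation}
Taking expectations gives $\E[S^d]\,\E[A_t']=O(\epsilon_t)$. As $\E[S^d]\ge1$, it follows that $\E[A_t']=O(\epsilon_t)$. Conditioning in \eqref{eq:coupling}, we obtain
\[
\big\|\E[A_t\mid\F_0]\big\|_2\le\|S^d\|_2\,|\E[A_t']|+O(\epsilon_t)=O(\epsilon_t).\qedhere
\]
\end{proof}

The first part of the following lemma is the martingale approximation of \citet{Han}. We give the proof because the second part builds on it.

\begin{lemma}\label{lem:mart}
Let $(x_t)$ be a square-integrable vector sequence adapted to a filtration $(\mathcal{G}_t)$, both stationary under an ergodic shift. Suppose $\|\E[x_t\mid\mathcal{G}_0]\|_2=O(t^{-\delta})$ for some $\delta>1/2$. Then $\Omega=\lim T^{-1}\var(\sum_{t=1}^Tx_t)$ exists and $\sqrt T\,\bar x\cd N(0,\Omega)$. If $L\to\infty$ and $L/T\to0$, then
\[
\frac1T\sum_{s,t=1}^T\Big(1-\frac{|s-t|}L\Big)_+x_sx_t\tr\cp\Omega .
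\]
\end{lemma}

\begin{proof}
By the Cram\'er--Wold device and polarization, we may take $x_t$ scalar. Let $\Pi_j=\E[\,\cdot\mid\mathcal{G}_j]-\E[\,\cdot\mid\mathcal{G}_{j-1}]$ and $a_j=\|\Pi_0x_j\|_2$. Then $x_t=\sum_{j\ge0}\Pi_{t-j}x_t$ in $L^2$, and $\sum_{j\ge r}a_j^2=\|\E[x_r\mid\mathcal{G}_0]\|_2^2$. By the Cauchy--Schwarz inequality, $\sum_{2^i\le j<2^{i+1}}a_j=O(2^{i(1/2-\delta)})$, so $\sum_ja_j<\infty$.

Thus $D_t=\sum_{j\ge0}\Pi_tx_{t+j}$ is a stationary ergodic martingale difference sequence in $L^2$. For fixed $j$, the sums $\sum_{t=1}^T\Pi_{t-j}x_t$ and $\sum_{t=1}^T\Pi_tx_{t+j}$ differ by $2\min(j,T)$ orthogonal terms of norm $a_j$. By dominated convergence,
\begin{equation}\label{eq:approx}
\Big\|\sum_{t=1}^T(x_t-D_t)\Big\|_2\le\sum_{j\ge0}a_j\sqrt{2\min(j,T)}=o(\sqrt T).
\end{equation}
The CLT for stationary ergodic martingale differences \citep{Bil} gives the first claim, with $\Omega=\E[D_0^2]$.

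For a sequence $z_1,\ldots,z_T$, extended by zero, define the seminorm $|z|_L$ by
\begin{equation}\label{eq:semi}
|z|_L^2=\frac1{TL}\sum_{j\in\mathbb{Z}}\Big(\sum_{t=j+1}^{j+L}z_t\Big)^2=\frac1T\sum_{s,t=1}^T\Big(1-\frac{|s-t|}L\Big)_+z_sz_t .
\end{equation}
Fewer than $T+L$ of the inner sums are non-empty, and each has at most $L$ terms. Hence \eqref{eq:approx} and stationarity give $\E|x-D|_L^2\to0$.

Now let $D_t^c=D_t\one_{\{|D_t|\le c\}}-\E[D_t\one_{\{|D_t|\le c\}}\mid\mathcal{G}_{t-1}]$. By orthogonality, $\E|D-D^c|_L^2=\E[(D_0-D_0^c)^2]$, which tends to zero as $c\to\infty$. For fixed $c$, the diagonal part of $|D^c|_L^2$ converges to $\E[(D_0^c)^2]$ by the ergodic theorem. The off-diagonal part,
\[
\frac2T\sum_{t=1}^TD_t^c\sum_{1\le s<t}\Big(1-\frac{t-s}L\Big)_+D_s^c,
\]
is a sum of martingale differences with second moment at most $4(2c)^4L/T$. Letting first $T\to\infty$ and then $c\to\infty$ gives $|x|_L^2\cp\Omega$.
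\end{proof}

We also need a standard expansion for minimum distance estimators, with a random centering.

\begin{lemma}\label{lem:md}
Let $G$ be any map on a compact set that satisfies Assumption \ref{as:id}. Suppose that $\widehat G_T\to G(\beta_0)$ and $\W_T\to\W$, almost surely or in probability, with $\W$ positive definite. Then the minimizer in \eqref{eq:est} converges to $\beta_0$ in the same sense. For any $\beta_T^*\cp\beta_0$,
\[
\widehat\beta_T-\beta_T^*=\big[(J\tr\W J)^{-1}J\tr\W+o_p(1)\big]\big(\widehat G_T-G(\beta_T^*)\big).
\]
\end{lemma}

\begin{proof}
The criterion converges uniformly to a continuous function whose only minimizer is $\beta_0$. This gives consistency. With probability tending to one, the first-order condition $\nabla G(\widehat\beta_T)\tr\W_T(\widehat G_T-G(\widehat\beta_T))=0$ holds, and $G(\widehat\beta_T)=G(\beta_T^*)+J_T(\widehat\beta_T-\beta_T^*)$. Here $J_T\cp J$ is the average of $\nabla G$ over the segment joining the two points. Substitute and solve for $\widehat\beta_T-\beta_T^*$.
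\end{proof}

\subsection{Proof of Theorem \ref{thm:moments}}

We first show that for $a<b\le s$,
\begin{equation}\label{eq:key}
\E\big[\sigma_s^2(X_b-X_a)^2\big]=\xi^2\int_a^be^{\kappa(s-u)}\,\dd u+\xi^2\rho^2\int_a^b\!\int_a^uq(s-u,u-v)\,\dd v\,\dd u .
\end{equation}
By the Cameron--Martin theorem, weighting by the density $\sigma_s^2/\xi$ amounts to replacing $\dd B_u$ with $\dd B_u+K(s-u)\,\dd u$. This multiplies $\sigma_u$ by $c_u=e^{\kappa(s-u)/2}$ and adds $\rho K(s-u)\,\dd u$ to $\dd W_u$. The left-hand side of \eqref{eq:key} is therefore $\xi\,\E[(I_1+\rho I_2)^2]$, where
\[
I_1=\int_a^bc_u\sigma_u\,\dd W_u,\qquad I_2=\int_a^bc_u\sigma_uK(s-u)\,\dd u .
\]
The martingale $v\mapsto\E[\sigma_u\mid\F_v]$ has differential $\frac12K(u-v)\E[\sigma_u\mid\F_v]\,\dd B_v$. Hence $\E[\sigma_uI_1]=\frac\rho2\int_a^uc_vK(u-v)\E[\sigma_u\sigma_v]\,\dd v$. It follows that
\begin{align*}
\E[I_1^2]&=\xi\int_a^bc_u^2\,\dd u,\\
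2\rho\,\E[I_1I_2]&=\rho^2\int_a^b\!\int_a^uc_uc_vK(s-u)K(u-v)\,\E[\sigma_u\sigma_v]\,\dd v\,\dd u,\\
\rho^2\,\E[I_2^2]&=2\rho^2\int_a^b\!\int_a^uc_uc_vK(s-u)K(s-v)\,\E[\sigma_u\sigma_v]\,\dd v\,\dd u .
\end{align*}
Since $\E[\sigma_u\sigma_v]=\xi e^{(\kappa(u-v)-\kappa(0))/4}$, adding the three terms proves \eqref{eq:key}.

If $r$ is the return over $[a',b']$ and $A\in L^2$ is $\F_{a'}$-measurable, the It\^o isometry gives $\E[r^2A]=\int_{a'}^{b'}\E[\sigma_s^2A]\,\dd s$. With $A=1$ this yields the mean. For $\ell\ge1$ it yields
\[
\E[RV_{\ell+1}RV_1]=\int_\ell^{\ell+1}\sum_{i=1}^n\E[\sigma_s^2r_{1,i}^2]\,\dd s,
\]
and \eqref{eq:key} gives the stated formula. The second factor of $Z_2$ equals $(X_1-X_{1-m/n})^2-\sum_{i>n-m}r_{1,i}^2$. When we apply \eqref{eq:key} to each square, the single integrals cancel, and the double integrals leave the region $u\not\simeq v$. This gives $\E[Z_t]$.

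Finally, $RV_1^2=\sum_ir_{1,i}^4+2\sum_{i<j}r_{1,i}^2r_{1,j}^2$. By It\^o's formula, $\E[r^4]=6\int_{a'}^{b'}\E[\sigma_s^2(X_s-X_{a'})^2]\,\dd s$. So \eqref{eq:key} enters with weight $6$ when $u\simeq s$ and with weight $2$ when $u$ lies in an earlier sampling interval. This is the weight $w_0$. \qed

\subsection{Proof of Proposition \ref{prop:clt}}

Each coordinate of $f_t$ is homogeneous of degree four, and it has mean zero by \eqref{eq:mc}. By Lemma \ref{lem:scale}, Lemma \ref{lem:mart} applies to $f_t$ with $\delta=\gamma-1/2$. Since $\widehat G_T-G(\beta_0)=\bar f\,\E[Q_0]/\bar Q$ and $\bar Q\to\E[Q_0]>0$ almost surely, the CLT follows.

Next, $\bar Q\widehat f_t=\E[Q_0]f_t-(\widehat G_T-G(\beta_0))Q_t$. Applying the Cauchy--Schwarz inequality in \eqref{eq:semi} gives $|Q|_L^2\le L\,\overline{Q^2}=O_p(L)$. For any vector $a$, therefore,
\[
\big|\bar Q\,a\tr\widehat f-\E[Q_0]\,a\tr f\big|_L=O_p\big(\sqrt{L/T}\big).
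\]
Lemma \ref{lem:mart} now shows that $a\tr\widehat\Sigma_Ta=|a\tr\widehat f|_L^2\cp a\tr\Sigma a$.

It remains to prove that $a\tr\Sigma a>0$ for $a\ne0$. We can write
\[
a\tr f_t=\sum_{j=1}^kc_jRV_tRV_{t-\ell_j}+c_*Z_t,
\]
where not all coefficients vanish, and $c_*=0$ in specification (I). Moreover, $r_{t,i}=\mu_{t,i}+s_{t,i}\zeta_{t,i}$, where $\mu_{t,i}=\rho\int\sigma_u\,\dd B_u$ and $s_{t,i}^2=(1-\rho^2)\int\sigma_u^2\,\dd u>0$, with integrals over the sampling interval. The $\zeta_{t,i}$ are independent standard normal variables, independent of $B$. Conditionally on $B$, the sum $\sum_{t=1}^Ta\tr f_t$ is thus a polynomial of degree four in the $\zeta_{t,i}$. For each $1\le t\le T$:
\begin{itemize}
\item the monomial $\zeta_{t,1}^2\zeta_{t-\ell_j,1}^2$ has coefficient $c_js_{t,1}^2s_{t-\ell_j,1}^2$;
\item in specification (II), the monomial $\zeta_{t,1}^2\zeta_{t-1,n-1}\zeta_{t-1,n}$ has coefficient $2c_*s_{t,1}^2s_{t-1,n-1}s_{t-1,n}$.
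\end{itemize}
Expand the polynomial in products of monic Hermite polynomials. These products are orthogonal and have norm at least one, and those of degree four have the same coefficients as the corresponding monomials. Choose one non-zero $c_j$ or $c_*$. It gives $T$ distinct products whose coefficients have a common second moment $c>0$. Hence
\[
\var\Big(\sum_{t=1}^Ta\tr f_t\Big)\ge\E\Big[\var\Big(\sum_{t=1}^Ta\tr f_t\,\Big|\,B\Big)\Big]\ge cT,
\]
so $a\tr\Sigma a\ge c$. \qed

\subsection{Proof of Theorems \ref{thm:cons} and \ref{thm:main}}

By the ergodic theorem and Theorem \ref{thm:moments}, $\widehat\xi_T\to\xi$ and $\widehat G_T\to G(\beta_0)$ almost surely. Lemma \ref{lem:md} gives Theorem \ref{thm:cons}. The same lemma with $\beta_T^*=\beta_0$, combined with Proposition \ref{prop:clt}, gives Theorem \ref{thm:main}(i) and the claims about the covariance matrix in (ii).

With $\W=\Sigma^{-1}$, the expansion also shows that
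\[
\sqrt T\,\widehat\Sigma_T^{-1/2}\big(\widehat G_T-G(\widehat\beta_T)\big)=P\,\Sigma^{-1/2}\sqrt T\big(\widehat G_T-G(\beta_0)\big)+o_p(1),
\]
where $P$ projects onto the orthogonal complement of the columns of $\Sigma^{-1/2}J$. Its rank is $\dim G-\dim\beta$, which gives the chi-square limit. The last assertion follows from Proposition \ref{prop:verify}. \qed

\subsection{Proof of Proposition \ref{prop:level}}

The difference $RV_t-\sigma_t^2$ is homogeneous of degree two and centered, so Lemma \ref{lem:scale} applies to it. Put $v_t=\var(Y_t^0)=\int_t^\infty K(u)^2\,\dd u$. By Lemma \ref{lem:kernel}, $v_t=O(t^{2H-2})$, and $v_t$ decays exponentially if $H=1/2$. We have $\|\E[\sigma_t^2\mid\F_0]-\xi\|_2^2=\xi^2(e^{v_t}-1)$. For $H\le1/2$, Lemma \ref{lem:mart} therefore applies to $(RV_t-\xi,f_t)$, and Lemma \ref{lem:md} gives joint normality.

For $H>1/2$, Lemma \ref{lem:mart} gives $\widehat\xi_T=\overline{\sigma^2}+O_p(T^{-1/2})$. We use the Hermite expansion
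\begin{equation}\label{eq:hermite}
e^{aY_t-a^2\kappa(0)/2}=1+aY_t+\frac{a^2}2\big(Y_t^2-\kappa(0)\big)+\cdots .
\end{equation}
Terms of different orders are uncorrelated, and the term of order $j\ge1$ has autocovariance $a^{2j}\kappa(u)^j/j!$. The terms of order $j$ and higher thus have a sample mean with variance
\begin{equation}\label{eq:rem}
O\Big(T^{-1}\sum_{u=0}^{T-1}|\kappa(u)|^j\Big).
\end{equation}
By \eqref{eq:tail}, this is $o(T^{2H-2})$ for $j=2$, whereas $\bar Y$ is centered Gaussian with $\var(\bar Y)\sim\nu^2\lambda^{-2}T^{2H-2}$. Hence
\begin{equation}\label{eq:xi}
\widehat\xi_T-\xi=\xi\bar Y+o_p(T^{H-1}),
\end{equation}
which proves the claim. \qed

\subsection{Proof of Proposition \ref{prop:proxy}}

For $\ell\ge1$,
\[
\widehat{IV}_t\widehat{IV}_{t-\ell}-IV_tIV_{t-\ell}=\varepsilon_t\widehat{IV}_{t-\ell}+IV_t\,\varepsilon_{t-\ell}.
\]
For $t>\ell$, both terms have mean zero given $Y$ and $(\varepsilon_s)_{s\le0}$. In particular, \eqref{eq:mc} holds.

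Let $\mathcal{G}_t$ be generated by $(IV_s,\varepsilon_s)_{s\le t}$, and let $f_t^{IV}$ denote $f_t$ computed from integrated variance. For large $t$, we have just shown that $\E[f_t\mid\mathcal{G}_0]=\E[f_t^{IV}\mid\mathcal{G}_0]$. Enlarging $\mathcal{G}_0$ by the increments of $B$ up to time zero cannot decrease the $L^2$ norm of the right-hand side. By the independence condition, the enlarged conditional expectation equals $\E[f_t^{IV}\mid\F_0]$. Its norm is $O(t^{1/2-\gamma})$ by Lemma \ref{lem:scale}. Since $f_t$ and $Q_t$ are square integrable, the preceding proofs apply with the filtration $(\mathcal{G}_t)$, apart from the proof that $\Sigma$ is positive definite. \qed

\subsection{Proof of Theorem \ref{thm:bcpv}}

By Theorem \ref{thm:id}, Lemma \ref{lem:md} applies to $G_c$. We center it at $\theta_T^*=(\widehat\xi_T,\phi_0)$ and obtain
\begin{equation}\label{eq:exp}
\widetilde\theta_T-\theta_T^*=\big[(J_c\tr\W J_c)^{-1}J_c\tr\W+o_p(1)\big]\begin{pmatrix}0\\ e_T\end{pmatrix},\qquad e_T=\bar V-\widehat\xi_T^{\,2}g .
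\end{equation}
Here $e_T=\bar\eta-(\widehat\xi_T-\xi)^2g$, where $\eta_t=V_t-2\xi RV_t\,g+\xi^2g$. With $\psi(y)=e^{2y-2\kappa(0)}-2e^{y-\kappa(0)/2}+1$,
\begin{equation}\label{eq:eta}
\eta_t=\xi^2\psi(Y_t)\,g+\big(V_t-e^{-\kappa(0)}\sigma_t^4\,g\big)-2\xi\big(RV_t-\sigma_t^2\big)g .
\end{equation}
Each of the last two terms is homogeneous and centered, so Lemmas \ref{lem:scale} and \ref{lem:mart} apply to them.

Let $H<3/4$. With $v_t$ as above,
\[
\big\|\E[\psi(Y_t)\mid\F_0]\big\|_2^2=e^{4v_t}-4e^{2v_t}+4e^{v_t}-1=O(v_t^2).
\]
Thus Lemma \ref{lem:mart} applies to $\eta_t$ with $\delta=2-2H>1/2$. By \eqref{eq:xi}, $(\widehat\xi_T-\xi)^2=o_p(T^{-1/2})$, and (i) follows from \eqref{eq:exp}.

Let $H\ge3/4$. By \eqref{eq:hermite}, $\psi(Y_t)$ equals $Y_t^2-\kappa(0)$ plus terms of order three and higher. Put $C_T=\overline{Y^2}-\kappa(0)$. From \eqref{eq:eta}, \eqref{eq:xi} and \eqref{eq:rem} with $j=3$,
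\begin{equation}\label{eq:eT}
e_T=\xi^2\big(C_T-\bar Y^2\big)g+O_p(T^{-1/2})+o_p(T^{2H-2}).
\end{equation}
By \eqref{eq:tail},
\[
\var(C_T)=\frac2{T^2}\sum_{s,t=1}^T\kappa(s-t)^2\sim\frac{\nu^4}{\lambda^4}\times\begin{cases}\frac9{16}\,T^{-1}\log T,&H=3/4,\\[2pt] a_H^2\,T^{4H-4},&H>3/4.\end{cases}
\]
We use two known results for a stationary Gaussian sequence that satisfies \eqref{eq:tail}. If $H=3/4$, then $C_T$ divided by its standard deviation is asymptotically standard normal \citep[Theorem $1'$]{BM}. If $H>3/4$, then $\bar Y$ and $C_T$, each divided by its standard deviation, converge jointly to $(\mathcal{Z}_1,\mathcal{Z}_2)$ \citep[Theorem 3.3 of the arXiv version]{BT}. Since $\bar Y^2=O_p(T^{-1/2})$ when $H=3/4$, equations \eqref{eq:exp} and \eqref{eq:eT} give the limits in (ii) and (iii).

In all three cases $e_T=o_p(T^{H-1})$, so the limit of $\widetilde\xi_T$ follows from \eqref{eq:exp} and \eqref{eq:xi}. For $H>3/4$ we have $a_H^2-2=2(1-H)^2(2H+3)/(4H-3)>0$, so $a_H\mathcal{Z}_2$ and $\mathcal{Z}_1^2-1$ have different variances. Their difference is therefore a non-zero element of the second Wiener chaos, which is centered and not Gaussian.

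Finally, let $\W$ be diagonal and suppose that $\Lambda=0$. The $\W$-orthogonal projection of $(0,g)$ onto the columns of $J_c$ is then $c\,\partial_\xi G_c=c\,(1,2\xi g)$ for some $c$. The residual $(-c,(1-2c\xi)g)$ is $\W$-orthogonal to $\partial_\nu G_c=(0,\xi^2\partial_\nu g)$. All entries of $g$ and $\partial_\nu g$ are positive, because $\partial_\nu\kappa=2\kappa/\nu>0$ by Lemma \ref{lem:kernel}. Hence $2c\xi=1$. Orthogonality to $\partial_\xi G_c$ then forces $c=0$, a contradiction. \qed

\section{Identification}\label{app:id}

We bound the number of times two fOU autocovariance functions can cross, and then show that each matched moment forces a separate crossing. By \eqref{eq:kappa}, $\kappa$ is smooth in $(u,\phi)$ for $u>0$, and $\kappa$ and $\nabla_\phi\kappa$ are jointly continuous for $u\ge0$. We write $\partial$ for the derivative in $u$, and a dot for the derivative in a direction $\dot\phi=(\dot\lambda,\dot\nu,\dot H)$.

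\subsection{Counting zeros}

\begin{lemma}\label{lem:zeros}
Let $a\in\mathbb{R}$. Each of the following functions has at most five zeros in $(0,\infty)$:
\begin{itemize}
\item[(i)] $F=a+\kappa_{\phi_1}-\kappa_{\phi_2}$, unless $a=0$ and $\phi_1=\phi_2$;
\item[(ii)] $F=a+\dot\kappa$, unless $a=0$ and $\dot\phi=0$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{A Laplace representation.} Let $b=\nu^2H(2H-1)/\Gamma(2-2H)$, which vanishes only at $H=1/2$. We claim that
\begin{equation}\label{eq:laplace}
(\partial+\lambda)\kappa(u)=b\int_0^\infty e^{-xu}\frac{x^{1-2H}}{\lambda+x}\,\dd x,\qquad u>0 .
\end{equation}
The function $A(u)=\frac\lambda2\int_{\mathbb{R}} e^{-\lambda|u-z|}|z|^{2H}\,\dd z$ satisfies $A''=\lambda^2(A-|u|^{2H})$. By \eqref{eq:kappa},
\[
(\lambda-\partial)(\lambda+\partial)\kappa(u)=\nu^2H(2H-1)u^{2H-2}=b\int_0^\infty e^{-xu}x^{1-2H}\,\dd x .
\]
The two sides of \eqref{eq:laplace} thus have the same image under $\lambda-\partial$, so they differ by a multiple of $e^{\lambda u}$. Both grow at most polynomially as $u\to\infty$, so they are equal.

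\smallskip
\emph{A criterion.} Suppose that
\begin{equation}\label{eq:crit}
\partial(\partial+\lambda_1)(\partial+\lambda_2)F(u)=-\int_0^\infty e^{-xu}\frac{x^{2-2H_1}}{(\lambda_1+x)(\lambda_2+x)}\,P(x^2)\,\dd x,
\end{equation}
where the integral converges absolutely for all $u>0$, and $P$ is continuous with at most two zeros in $(0,\infty)$. Then $F$ has at most five zeros, by the following argument of Laguerre. For each of the at most two points $x_j$ where $x\mapsto P(x^2)$ changes sign, apply $\partial+x_j$ to \eqref{eq:crit}. This multiplies the integrand by $x_j-x$. The resulting integrand has one sign and vanishes at no more than two points, so its integral has no zeros. By Rolle's theorem, each operator $\partial+c=e^{-cu}\partial e^{cu}$ lowers the number of zeros by at most one, and we have applied at most five such operators to $F$.

\smallskip
\emph{Part (i).} We may assume that $\Delta=H_1-H_2\ge0$. By \eqref{eq:laplace}, equation \eqref{eq:crit} holds with
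\[
P(y)=b_1(\lambda_2^2-y)-b_2y^\Delta(\lambda_1^2-y).
\]
If $\Delta>0$, the powers $0<\Delta<1<1+\Delta$ have the coefficients $b_1\lambda_2^2$, $-b_2\lambda_1^2$, $-b_1$, $b_2$. These are not all zero. The first and third cannot have the same strict sign, so the sequence has at most two sign changes. By Descartes' rule of signs for real exponents \citep[Part V, Chapter 1]{PS}, the number of positive zeros of $P$ does not exceed the number of sign changes. The criterion applies.

If $\Delta=0$, then $P$ is affine, and the criterion applies unless $P\equiv0$. In that case $b_1=b_2$ and $b_1(\lambda_1-\lambda_2)=0$. If $b_1\ne0$, then $\phi_1=\phi_2$, and $F=a\ne0$ has no zeros. If $b_1=0$, then $H_1=H_2=1/2$ and
\[
F(u)=a+\frac{\nu_1^2}{2\lambda_1}e^{-\lambda_1u}-\frac{\nu_2^2}{2\lambda_2}e^{-\lambda_2u}.
\]
This function is not identically zero, so it has at most two zeros.

\smallskip
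\emph{Part (ii).} Differentiating \eqref{eq:laplace} in the direction $\dot\phi$ gives
\[
(\partial+\lambda)\dot\kappa+\dot\lambda\kappa=\int_0^\infty e^{-xu}x^{1-2H}\Big(\frac{\dot b-2b\dot H\log x}{\lambda+x}-\frac{b\dot\lambda}{(\lambda+x)^2}\Big)\dd x .
\]
Apply $\partial(\partial+\lambda)$ and use \eqref{eq:laplace} again. We obtain \eqref{eq:crit} with $\lambda_1=\lambda_2=\lambda$, $H_1=H$ and
\[
P(y)=(\lambda^2-y)(\dot b-b\dot H\log y)-2b\lambda\dot\lambda .
\]
Here $P''(y)=b\dot H(\lambda^2y^{-2}+y^{-1})$, so $P$ is strictly convex, strictly concave or affine. The criterion therefore applies unless $P\equiv0$, that is, unless $b\dot H=\dot b=b\dot\lambda=0$.

If $b\ne0$, these equations force $\dot\phi=0$, and $F=a\ne0$. If $b=0$, then $H=1/2$ and $\dot b=\nu^2\dot H$, so $\dot H=0$. In that case
\[
F(u)=a+\frac{\nu^2}{2\lambda}\Big(\frac{2\dot\nu}\nu-\frac{\dot\lambda}\lambda-\dot\lambda u\Big)e^{-\lambda u}.
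\]
This function is not identically zero, so it has at most two zeros.
\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}

Let $\Psi$ be continuous on $[0,\infty)$, with antiderivative $I$. For each integer $j\ge0$, choose $z_j\in(j,j+1)$ with $I(z_j)=\int_j^{j+1}I(s)\,\dd s$. For $\ell\ge1$,
\[
\int_\ell^{\ell+1}\!\int_0^1\Psi(s-u)\,\dd u\,\dd s=\int_\ell^{\ell+1}\big(I(s)-I(s-1)\big)\dd s=I(z_\ell)-I(z_{\ell-1}).
\]
If this vanishes, then $\Psi$ has a zero in $(z_{\ell-1},z_\ell)$. These intervals are disjoint. So if the integral vanishes at six positive lags, $\Psi$ has at least six zeros in $(0,\infty)$.

Suppose that $(\xi_1,\phi_1)$ and $(\xi_2,\phi_2)$ have the same image. Take $\Psi=\xi_1^2e^{\kappa_{\phi_1}}-\xi_2^2e^{\kappa_{\phi_2}}$. It has the same zeros as $2\log(\xi_1/\xi_2)+\kappa_{\phi_1}-\kappa_{\phi_2}$. By Lemma \ref{lem:zeros}(i), the two parameter values coincide.

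Suppose that $(\dot\xi,\dot\phi)$ lies in the kernel of the Jacobian. Take $\Psi=\xi^2e^\kappa(2\dot\xi/\xi+\dot\kappa)$. By Lemma \ref{lem:zeros}(ii), $(\dot\xi,\dot\phi)=0$. \qed

\subsection{Proof of Proposition \ref{prop:verify}}

Assumption \ref{as:kernel} follows from the bound on $K'$ in Lemma \ref{lem:kernel}.

(i) Let $g^+$ be the vector of the $g_\ell$ at the positive lags, and let $G^+=g^+/g_{\ell_1}$. Apart from a constant coordinate, $G^+$ is a subvector of $G$, and it does not depend on $n$. If $G^+(\phi_1)=G^+(\phi_2)$, then $g^+(\phi_1)$ is a positive multiple of $g^+(\phi_2)$, so $\phi_1=\phi_2$ by Theorem \ref{thm:id}. If $\dot G^+=0$, then $\dot g^+$ is a multiple of $g^+$, so $\dot\phi=0$ by the rank statement of the same theorem. As $G$ is continuously differentiable, this proves (i).

(ii) By Lemma \ref{lem:kernel}, uniformly on $\Phi$ and for $x,y>0$ in a bounded set,
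\[
|q(x,y)|+|\nabla_\phi q(x,y)|\le Cx^{-1/2}y^{-1/2}.
\]
This bound is integrable over the regions that define $h_\ell$ and $h_*$, so these functions are continuously differentiable. As $n\to\infty$, the measure of the set $\{u\simeq v\}$ tends to zero and $m/n\to\tau$. Hence, in $C^1(\Phi)$, we have $h_\ell\to0$ and
\[
h_*\to h_\infty=\int_1^{1+\tau}\!\int_{1-\tau}^1\int_{1-\tau}^uq(s-u,u-v)\,\dd v\,\dd u\,\dd s .
\]
In this integral, $K$ is evaluated only at points below $2\tau\le1/(2\lambda)$. Thus $h_\infty>0$ on $\Phi$ by Lemma \ref{lem:kernel}.

For large $n$, we have $m\ge2$, and the denominator of $G$ is positive on $\mathcal{B}$. Let $G_n$ be obtained from $G$ by deleting the coordinate for lag zero, if present, and adding the constant coordinate $1$. Then $G_n$ converges in $C^1(\mathcal{B})$ to
\[
G_\infty(\phi,\varrho)=\big(G^+(\phi),\ \varrho\,h_\infty(\phi)/g_{\ell_1}(\phi)\big).
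\]
By (i) and $h_\infty>0$, both $G_\infty$ and its derivative at each point are injective. There is therefore $c>0$ such that
\[
|G_\infty(\beta)-G_\infty(\beta')|\ge c\,|\beta-\beta'|,\qquad\beta,\beta'\in\mathcal{B}.
\]
Otherwise, compactness would give a convergent sequence of pairs whose difference quotients tend to zero. Distinct limit points would contradict the injectivity of $G_\infty$, and equal limit points would contradict that of its derivative.

Since $\mathcal{B}$ is convex, $G_n-G_\infty$ is Lipschitz with constant at most $c/2$ for all $n$ beyond some $n_0$, which depends only on $\Phi$, $\tau$ and the lags. For such $n$,
\[
|G(\beta)-G(\beta')|\ge|G_n(\beta)-G_n(\beta')|\ge\frac c2\,|\beta-\beta'|,\qquad\beta,\beta'\in\mathcal{B}.
\]
This gives injectivity, and full column rank at every interior point. \qed

\small
\begin{thebibliography}{99}

\bibitem[Bai and Taqqu(2013)]{BT}
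Bai, S., and M. S. Taqqu, 2013, ``Multivariate limit theorems in the context of long-range dependence,'' \emph{Journal of Time Series Analysis}, 34, 717--743. arXiv:1211.0576.

\bibitem[Bennedsen et al.(2026)]{BCC}
Bennedsen, M., K. Christensen, and P. K. Christensen, 2026, ``To be or not to be: Roughness or long memory in volatility?'' arXiv:2403.12653.

\bibitem[Billingsley(1961)]{Bil}
Billingsley, P., 1961, ``The Lindeberg--L\'evy theorem for martingales,'' \emph{Proceedings of the American Mathematical Society}, 12, 788--792.

\bibitem[Bolko et al.(2023)]{BCPV}
Bolko, A. E., K. Christensen, M. S. Pakkanen, and B. Veliyev, 2023, ``A GMM approach to estimate the roughness of stochastic volatility,'' \emph{Journal of Econometrics}, 235, 745--778. arXiv:2010.04610.

\bibitem[Bollerslev and Zhou(2002)]{BZ}
Bollerslev, T., and H. Zhou, 2002, ``Estimating stochastic volatility diffusion using conditional moments of integrated volatility,'' \emph{Journal of Econometrics}, 109, 33--65.

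\bibitem[Breuer and Major(1983)]{BM}
Breuer, P., and P. Major, 1983, ``Central limit theorems for non-linear functionals of Gaussian fields,'' \emph{Journal of Multivariate Analysis}, 13, 425--441.

\bibitem[Chen and Deo(2005)]{CD}
Chen, W., and R. S. Deo, 2005, ``GMM estimation for long memory latent variable volatility and duration models,'' working paper, Texas A\&M University and New York University.

\bibitem[Cheridito et al.(2003)]{CKM}
Cheridito, P., H. Kawaguchi, and M. Maejima, 2003, ``Fractional Ornstein--Uhlenbeck processes,'' \emph{Electronic Journal of Probability}, 8(3), 1--14.

\bibitem[Chong et al.(2024)]{CHLRS}
Chong, C. H., M. Hoffmann, Y. Liu, M. Rosenbaum, and G. Szymanski, 2024, ``Statistical inference for rough volatility: Central limit theorems,'' \emph{Annals of Applied Probability}, 34, 2600--2649.

\bibitem[Comte and Renault(1998)]{CR}
Comte, F., and E. Renault, 1998, ``Long memory in continuous-time stochastic volatility models,'' \emph{Mathematical Finance}, 8, 291--323.

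\bibitem[El Euch et al.(2020)]{EGRR}
El Euch, O., J. Gatheral, R. Radoi\v{c}i\'c, and M. Rosenbaum, 2020, ``The Zumbach effect under rough Heston,'' \emph{Quantitative Finance}, 20, 235--241.

\bibitem[Fukasawa et al.(2022)]{FTW}
Fukasawa, M., T. Takabatake, and R. Westphal, 2022, ``Consistent estimation for fractional stochastic volatility model under high-frequency asymptotics,'' \emph{Mathematical Finance}, 32, 1086--1132.

\bibitem[Garnier and S{\o}lna(2018)]{GS}
Garnier, J., and K. S{\o}lna, 2018, ``Option pricing under fast-varying and rough stochastic volatility,'' \emph{Annals of Finance}, 14, 489--516.

\bibitem[Gatheral et al.(2018)]{GJR}
Gatheral, J., T. Jaisson, and M. Rosenbaum, 2018, ``Volatility is rough,'' \emph{Quantitative Finance}, 18, 933--949.

\bibitem[Hannan(1973)]{Han}
Hannan, E. J., 1973, ``Central limit theorems for time series regression,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 26, 157--170.

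\bibitem[Haress and Richard(2024)]{HR}
Haress, E. M., and A. Richard, 2024, ``Estimation of several parameters in discretely-observed stochastic differential equations with additive fractional noise,'' arXiv:2306.16272.

\bibitem[Hosking(1996)]{Hos}
Hosking, J. R. M., 1996, ``Asymptotic distributions of the sample mean, autocovariances, and autocorrelations of long-memory time series,'' \emph{Journal of Econometrics}, 73, 261--284.

\bibitem[Meddahi(2002)]{Med}
Meddahi, N., 2002, ``A theoretical comparison between integrated and realized volatility,'' \emph{Journal of Applied Econometrics}, 17, 479--508.

\bibitem[Newey and West(1987)]{NW}
Newey, W. K., and K. D. West, 1987, ``A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix,'' \emph{Econometrica}, 55, 703--708.

\bibitem[P\'olya and Szeg\H{o}(1976)]{PS}
P\'olya, G., and G. Szeg\H{o}, 1976, \emph{Problems and Theorems in Analysis II}, Springer, Berlin.

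\bibitem[Zhang and Xiao(2026)]{ZX}
Zhang, C., and W. Xiao, 2026, ``Local asymptotic normality for partially observed fractional stochastic volatility models with non-Gaussian noise,'' arXiv:2612.36936.

\end{thebibliography}

\end{document}
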